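# The Exact Model-Mismatch Margin of Asynchronous Block Gradient Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization is valued because it tolerates errors in the plant model. We determine how much of this tolerance survives in the asynchronous block gradient algorithm of Behrendt, Longmire, Bell, and Hale, whose guarantees assume an exact linear model. The costs are smooth and strongly convex, the output cost has condition number $\kappa$, the agents share a constant stepsize, and asynchrony is bounded by $B\ge2$. In the worst case over networks of all sizes, the threshold for the relative error in predicted output increments is exactly

$$\frac{2\sqrt B}{1+B}\cdot\frac{2\sqrt\kappa}{1+\kappa}.$$

Above this value, we construct quadratic problems with linear plants on which the synchronous algorithm converges, while for every stepsize some delay-free asynchronous schedule prevents convergence. Below it, small stepsizes give linear convergence to the closed-loop equilibrium, even with nonlinear plants, compact convex local constraints, and bounded delays. For $\kappa=1$, a perfectly conditioned plant with two outputs already comes within a factor of two of the worst case.

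## I. Introduction

Feedback optimization steers a physical system by inserting measured outputs into an optimization algorithm, with applications such as the operation of power grids [2], [3]. The controller needs the sensitivity of the outputs to the inputs, which is rarely known exactly. A synchronous controller can use an approximation, provided that the resulting approximate gradient is strongly monotone [4].

Behrendt, Longmire, Bell, and Hale [1] proposed a distributed version whose computations, measurements, and communications are all asynchronous. For an exactly known linear plant, they proved that any finite amount of asynchrony can be absorbed by a small stepsize. They named more general output maps as a direction for future work.

In this paper, we determine how far that conclusion extends when the output map differs from the agents' linear model. Asynchrony then has a cost that no stepsize can remove. Our contributions are as follows:

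- We construct problems with mismatch arbitrarily close to the threshold above on which every common constant stepsize fails, without any delays (Theorem 1).
- We prove linear convergence for small stepsizes below the threshold, so the construction is optimal in the worst case over network sizes (Theorem 2, Corollary 1).
- We show that the loss comes only from fluctuations in each agent's own computation pace, and that a local timer removes most of it (Theorem 2, Corollary 2).
- For $\kappa=1$, we give a two-output example within a factor of two of the threshold (Theorem 3).

The analyses in [1], [5]–[7] rely on descent of the objective, which an inexact model destroys. Asynchronous results for maps that are not gradients assume a maximum-norm contraction [8] or quasi-dominance [9]. Such conditions limit the coupling between agents and can fail even for an exact model. The robustness tests in [4] concern synchronous updates. Our condition places no limit on the coupling or on the conditioning of the plant.

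We borrow several ideas. The multiplier in our convergence proof follows Zames and Falb [11] and Kaplan's use of the Hilbert transform for parabolic equations [12]. Chen et al. [10, Prop. 1] showed that a nonlinearity in the sector $[1,B]$ has phase at most $\arcsin\frac{B-1}{B+1}$, and the cosine of this angle is our first factor. We adapt that estimate to projected, delayed, discrete-time updates and show that a schedule can attain it. Theorem 3 combines the laminates of composite materials [14] with a rotating system of Markus–Yamabe type [13].

Section II formulates the problem, and Section III states the algorithm. Section IV gives the main results, Section V gives the two-output example, and Section VI concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\jmath=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, and $N_X$ is the normal cone. For $t\ge1$, we define the decreasing function

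$$\chi(t)=\frac{2\sqrt t}{1+t}\in(0,1].$$

## II. Problem Formulation

### A. Problem Statement

A plant maps the input $x=(x_1,\dots,x_N)\in\mathbb R^n$ to the output $y=h(x)\in\mathbb R^m$. Agent $i$ controls $x_i$, and the network seeks to minimize $f(x)+g(h(x))$ over $X$. The agents measure $y$, but use a fixed matrix $C=[C_1\ \cdots\ C_N]$ in place of the Jacobian of $h$. Their search direction is therefore

$$\Phi(x)=\nabla f(x)+C^T\nabla g(h(x)).$$

Let $\mathcal A=\Phi+N_X$. An *equilibrium* is a point $\bar x\in X$ with $0\in\mathcal A(\bar x)$. In the setting of [1], where $h(x)=Cx$, it is the minimizer. In general it is the "online approximate solution" of [4], whose distance from optimality is bounded in [4, Prop. 4].

**Problem 1.** Find the largest mismatch between $h$ and $C$ for which some stepsize always makes the asynchronous algorithm of [1] converge. $\Diamond$

### B. Assumptions on Problem 1

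**Assumption 1.** On $\mathbb R^n$, $f$ is $p$-strongly convex with $L_x$-Lipschitz gradient. On $\mathbb R^m$, $g$ is $p_y$-strongly convex with $L_y$-Lipschitz gradient. We set $\kappa=L_y/p_y$. $\lozenge$

**Assumption 2.** We have $X=X_1\times\dots\times X_N$, where each $X_i$ is nonempty, compact, and convex. $\lozenge$

**Assumption 3.** For some $\delta\in[0,1)$ and all $x,x'\in X$,

$$\|C(x-x')-(h(x)-h(x'))\|\le\delta\|h(x)-h(x')\|.\qquad\lozenge$$

Assumption 3 is a version of the tangential cone condition [15] with a fixed derivative. If $h(x)=C_0x+y_0$ and $C=(I+\Delta)C_0$ with $\|\Delta\|<1$, it holds with $\delta=\|\Delta\|$. It implies that $h$ is Lipschitz with constant $L_h=\|C\|/(1-\delta)$. We set $L=L_x+L_yL_h^2$.

**Lemma 1.** Let Assumptions 1–3 hold with $\delta\le\chi(\kappa)$. Then $\Phi$ is $p$-strongly monotone on $X$. The map $\mathcal A^{-1}$ is single-valued and $(1/p)$-Lipschitz on $\mathbb R^n$, so the equilibrium exists and is unique.

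*Proof:* Let $\Delta x,\Delta y,\Delta\psi$ be corresponding increments of $x$, $h(x)$, and $\nabla g(h(x))$. By [16, Thm. 2.1.12],

$$\langle\Delta\psi,\Delta y\rangle\ge\frac{p_yL_y\|\Delta y\|^2+\|\Delta\psi\|^2}{p_y+L_y}\ge\chi(\kappa)\|\Delta\psi\|\|\Delta y\|.\tag{1}$$

Hence $\langle\Delta\psi,C\Delta x\rangle\ge(\chi(\kappa)-\delta)\|\Delta\psi\|\|\Delta y\|\ge0$, which gives strong monotonicity. A variational inequality with a continuous map on a compact convex set has a solution [17], so $\mathcal A$ is onto. Strong monotonicity gives the remaining claims. $\blacksquare$

## III. Asynchronous Update Law

Agent $i$ holds copies $x^i(k)$ and $y^i(k)$ of the input and output, and it computes at the times in a set $\mathcal K^i$. With a common stepsize $\gamma>0$ and $x(0)\in X$, Algorithm 1 of [1] is

$$x_i(k+1)=\begin{cases}\Pi_{X_i}[x_i(k)-\gamma G_i(k)],&k\in\mathcal K^i,\\ x_i(k),&k\notin\mathcal K^i,\end{cases}\tag{2}$$

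where $G_i(k)=\nabla_{x_i}f(x^i(k))+C_i^T\nabla g(y^i(k))$. We use the timing model of [1].

**Assumption 4 (Partial Asynchrony).** Each $\mathcal K^i$ meets every set of $B$ consecutive ticks. Each block of $x^i(k)$ or $y^i(k)$ equals the corresponding block of $x(\tau)$ or $h(x(\tau))$ for some $\tau\in[\max\{0,k-B+1\},k]$. The time $\tau$ may depend on $i$, $k$, and the block. $\lozenge$

A schedule is *delay-free* if always $\tau=k$. The case $B=1$ is the *synchronous* algorithm.

**Definition 1.** A schedule has *pace ratio at most* $R\ge1$ if there are $\ell_i\ge1$ such that all gaps between consecutive elements of $\mathcal K^i$ lie in $[\ell_i,R\ell_i]$. We write $\ell=\max_i\ell_i$.

Under Assumption 4, one can always take $R=B$ and $\ell=1$. If every agent computes periodically, one can take $R=1$, even when the periods differ.

## IV. Robustness Margin of Asynchronous Feedback Optimization

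We begin with the obstruction.

**Theorem 1.** Let $B\ge2$, $\kappa\ge1$, and $\chi(B)\chi(\kappa)<\delta<1$. For some $N$, there is a problem satisfying Assumptions 1–3 with scalar agents, $X=[-1,1]^N$, quadratic $f$ and $g$, and linear $h$. Its unique equilibrium is the true minimizer $0$, and:

1. The synchronous algorithm converges to $0$ for every sufficiently small $\gamma$.
2. For every $\gamma>0$ and every $x(0)\in X$ with no zero entry, there is a delay-free schedule satisfying Assumption 4 under which $x(k)$ does not converge.

*Proof:* See Appendix B. $\blacksquare$

For small $\gamma$, the iterates follow $\dot x=-D(t)\Phi(x)$, where $D(t)$ is diagonal and contains the agents' paces in $[1/B,1]$. If $D(t)$ could rotate, a planar example would suffice. Since it cannot, we place the agents on a ring and let a wave of fast computation travel around it. We then find a signal for which this wave shifts every retained harmonic by nearly the largest phase allowed by the sector bound.

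The next result shows that no smaller mismatch can cause this failure.

**Theorem 2.** Let Assumptions 1–4 hold, and let the schedule have pace ratio at most $R$. Suppose that, for some $\varepsilon\in(0,1]$,

$$\delta\le(1-\varepsilon)\chi(R)\chi(\kappa),\qquad 0<\gamma\le\frac{\varepsilon^2}{32LB\sqrt N}.$$

Then, for all $k\ge2B$,

$$\|x(k)-\bar x\|^2\le\frac{400B\ell\,\operatorname{diam}(X)^2}{\varepsilon(\gamma p)^3}\Big(1-\frac{\varepsilon\gamma p}{50\ell}\Big)^{\lfloor k/(2B)\rfloor-1}.\tag{3}$$

*Proof:* See Appendix C. $\blacksquare$

Delays restrict the stepsize, but only the pace ratio restricts the mismatch. For fixed $\varepsilon$, the stepsize has the order $1/(LB\sqrt N)$ obtained in [7] for exact gradients.

**Remark 1.** The proof uses only computations made at times $k\ge B$. It therefore also covers the time-varying objectives of [1]. If the objective changes and is then held for $rB\ge2B$ ticks under the hypotheses above, (3) with $k=rB$ bounds the distance to the new equilibrium. $\blacklozenge$

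Let $\delta^*(B,\kappa)$ be the supremum of those $\delta$ with the following property: every problem satisfying Assumptions 1–3, of any size, has a stepsize for which (2) converges from every initial point under every schedule satisfying Assumption 4.

**Corollary 1.** For all $B\ge2$ and $\kappa\ge1$,

$$\delta^*(B,\kappa)=\frac{4\sqrt{B\kappa}}{(1+B)(1+\kappa)}.$$

*Proof:* Combine Theorem 1 with Theorem 2 for $R=B$. $\blacksquare$

The margin thus decays like $B^{-1/2}$. Agents that can measure elapsed time can prevent this by computing less often.

**Corollary 2.** Let Assumptions 1–4 hold. Suppose each agent skips any computation that falls fewer than $B$ ticks after its last executed one. If $\delta<\frac{2\sqrt2}{3}\chi(\kappa)$, then (2) converges linearly to $\bar x$ for all sufficiently small $\gamma$.

*Proof:* The gaps now lie in $[B,2B-1]$. Apply Theorem 2 with $R=2$ and with $2B-1$ in place of $B$. $\blacksquare$

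## V. An Example with Two Outputs

The construction in Theorem 1 uses many outputs and a wide range of plant gains. Neither is needed for the $B^{-1/2}$ decay.

**Theorem 3.** Let $B\ge2$ and

$$\frac{2\chi(B)}{1+\chi(B)^2}<\delta<1.$$

Then the conclusions of Theorem 1 hold for a problem with $g(y)=\frac12\|y\|^2$ and $h(x)=C_0x$, where $C_0C_0^T=I_2$. The model $C$ equals $C_0$ multiplied by a scaled rotation.

*Proof:* See Appendix D. $\blacksquare$

This example uses a stiff input cost $f$. The table evaluates both thresholds for $\kappa=1$, where the synchronous algorithm tolerates every $\delta<1$. The values $B=5$ and $B=50$ appear in the simulations of [1].

| $B$ | 2 | 5 | 50 | 1000 |
|---|---|---|---|---|
| Exact margin | 0.943 | 0.745 | 0.277 | 0.063 |
| Threshold of Theorem 3 | 0.998 | 0.958 | 0.515 | 0.126 |

## VI. Conclusion

The convergence guarantee of [1] extends to inexact models and nonlinear plants when the relative mismatch is below $\chi(B)\chi(\kappa)$, and it fails above that value. Our counterexamples concern the update law (2) with a common constant stepsize, and their number of agents depends on $B$ and on the distance to the threshold. We have not determined the exact margin for a fixed number of agents.

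## Appendix

### A. Technical Lemmas

The first lemma turns an unstable profile of paces into a counterexample.

**Lemma 2.** Let $B\ge2$. Consider $N$ scalar agents, a convex quadratic form $f_0$, a positive definite quadratic form $g$, and a linear $h$ satisfying Assumption 3 on $\mathbb R^N$ with $\delta<\chi(\kappa)$. Write

$$\nabla f_0(x)+C^T\nabla g(h(x))=M_0x.$$

Let $D(t)$, $t\in[0,T]$, be diagonal and piecewise constant with diagonal entries in $\{1/B,1\}$. Suppose the transition matrix of $\dot x=-D(t)M_0x$ over $[0,T]$ has spectral radius greater than $1$. Then the conclusions of Theorem 1 hold after adding one agent that does not affect the output and adding a positive definite quadratic form to $f_0$.

*Proof:* By (1), $M_0+M_0^T\succeq0$. Add $\frac p2(\|x\|^2+(\mathbf 1^Tx)^2)$ to $f_0$, and let $M=M_0+p(I+\mathbf 1\mathbf 1^T)$. This matrix is invertible. For small $p>0$, it has no zero entry, and the spectral radius still exceeds $1$ by continuity.

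For $S\subseteq[N]$, let $P_S$ be the coordinate projection onto $S$. An *$S$-round* consists of $B$ delay-free ticks. All agents compute at the first tick, and only those in $S$ compute at the others. Every sequence of rounds satisfies Assumption 4. Without projections, an $S$-round applies

$$W_S=(I-\gamma P_SM)^{B-1}(I-\gamma M)=I-\gamma BD_SM+O(\gamma^2),$$

where $D_S=P_S+(I-P_S)/B$.

Replace each interval of length $t$ on which $D=D_S$ by $\lfloor t/(\gamma B)\rfloor$ such rounds. As $\gamma\to0$, the resulting product converges to the transition matrix. Hence there is $\gamma_0\in(0,1/\|M\|)$ such that, for each $\gamma<\gamma_0$, some product of the $W_S$ has spectral radius greater than $1$.

Fix such a $\gamma$. Let $\mathcal V$ be the subspace of initial states whose unprojected orbits are bounded under every sequence of rounds. It is a proper subspace and is invariant under each $W_S$. Since $W_\emptyset$ is invertible, $\mathcal V$ is also invariant under

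$$W_{\{i\}}W_\emptyset^{-1}=I-c_iP_{\{i\}}M,\qquad c_i=\gamma\sum_{j=0}^{B-2}(1-\gamma M_{ii})^j>0.$$

Thus it is invariant under each $P_{\{i\}}M$. If $0\ne x\in\mathcal V$, then $Mx\ne0$, so $\mathcal V$ contains a coordinate vector. Since $M$ has no zero entry, it then contains all of them, a contradiction. Therefore $\mathcal V=\{0\}$.

From any nonzero state in $[-1,1]^N$, follow a sequence of rounds with an unbounded unprojected orbit. A projection eventually becomes active, and then $\|x\|_\infty=1$. Finish the current round. The state is still nonzero, because each tick either applies an invertible matrix or ends on the boundary. Repeating this procedure gives $\|x(k)\|_\infty=1$ infinitely often.

Finally, add an agent with variable $x_0\in[-1,1]$, cost $x_0^2/\gamma_0$, and a zero column in $C$. If $\gamma\ge\gamma_0$, then $|1-2\gamma/\gamma_0|\ge1$, so $|x_0(k)|$ never decreases. Thus for every $\gamma$ there is a schedule with $x(k)\not\to0$.

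Any limit of (2) is an equilibrium, and $0$ is the only one by Lemma 1. This proves the second conclusion. The first follows from Theorem 2 with $B=R=1$, whose proof does not use this lemma. $\blacksquare$

The next lemma supplies the signal for Theorem 1. Hats denote Fourier coefficients on the circle, which carries normalized measure.

**Lemma 3.** Let $B\ge2$, $b=1/B$, $\theta=\arcsin\chi(B)$, and $\zeta=-\jmath\sqrt b\,e^{\jmath\theta}$. Let $d(\varphi)=1$ if $\cos\varphi>0$ and $d(\varphi)=b$ otherwise. For every $\epsilon>0$, there are $n_0$, a nonzero real trigonometric polynomial $w$ of mean zero and degree at most $n_0$, and numbers $\zeta_n$ such that

$$\widehat{(dw)}_n=\zeta_n\hat w_n,\qquad|\zeta_n-\zeta|\le\epsilon\qquad(1\le n\le n_0).\tag{4}$$

*Proof:* On real mean-zero $L^2$ functions, define the bounded operator $\mathcal E$ by

$$\widehat{(\mathcal Ew)}_n=\widehat{(dw)}_n-\zeta\hat w_n\qquad(n\ge1).$$

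We first find an approximate null vector. If $F$ lies in the Hardy space $H^2$ and $F(0)=0$, then $\|\operatorname{Re}F\|=\|F\|/\sqrt2$. Moreover, $\mathcal E(\operatorname{Re}F)$ is the mean-zero part of $\operatorname{Re}((d-\zeta)F)$.

Since $|\zeta|^2=b$ and $\operatorname{Re}\zeta=2b/(1+b)$, we have

$$\operatorname{Re}\big[(1-\zeta)(b-\bar\zeta)\big]=b-(1+b)\operatorname{Re}\zeta+|\zeta|^2=0.$$

We can therefore choose $c$ with $|c|=1$ such that both $(1-\zeta)ce^{\jmath\pi/4}$ and $(b-\zeta)ce^{-\jmath\pi/4}$ are purely imaginary.

For $0<s<1/2$, let

$$F_s(z)=\Big(\frac{1+\jmath z}{1-\jmath z}\Big)^s.$$

Then $F_s\in H^2$, $F_s(0)=1$, and $\|F_s\|\to\infty$ as $s\uparrow1/2$. At $z=e^{\jmath\varphi}$, the fraction equals $2\jmath\cos\varphi/|1-\jmath z|^2$. Thus, almost everywhere, $\arg F_s=s\pi/2$ where $d=1$ and $\arg F_s=-s\pi/2$ where $d=b$. Since $|d-\zeta|\le2$, the function $w_s=\operatorname{Re}(c(F_s-1))$ satisfies

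$$\|\mathcal Ew_s\|\le\pi(\tfrac12-s)\|F_s\|+2,\qquad\|w_s\|\ge(\|F_s\|-1)/\sqrt2.$$

The ratio of these norms tends to $0$. Truncating a Fourier series gives a polynomial $w_0$, of some degree $n_0$, with $\|\mathcal Ew_0\|<\epsilon\|w_0\|$.

We now make the error small at each frequency separately, using the idea behind the Takagi factorization [18]. Let $V$ be the space of real mean-zero trigonometric polynomials of degree at most $n_0$, and let $\mathcal E_V$ be the compression of $\mathcal E$ to $V$. The reflection $(\mathcal Rw)(\varphi)=w(-\varphi)$ is an orthogonal involution that conjugates Fourier coefficients. Since $d$ is even, $\mathcal R\mathcal E_V\mathcal R=\mathcal E_V^T$.

It follows that $\mathcal R\mathcal E_V$ is symmetric. Because $\|\mathcal R\mathcal E_Vw_0\|<\epsilon\|w_0\|$, it has an eigenvalue $\mu$ with $|\mu|<\epsilon$. An associated eigenvector $w$ satisfies

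$$\widehat{(dw)}_n-\zeta\hat w_n=\mu\overline{\hat w_n}\qquad(1\le n\le n_0).$$

Take $\zeta_n=\zeta+\mu\overline{\hat w_n}/\hat w_n$ if $\hat w_n\ne0$, and $\zeta_n=\zeta$ otherwise. $\blacksquare$

The last lemma concerns sequences indexed by $\mathbb Z$. Inner products and norms of sequences are summed over time, and $(\partial x)(k)=x(k)-x(k-1)$. For $a>0$, let $\Lambda$ be the convolution operator with frequency response

$$\lambda(\omega)=\frac{\sigma(\omega)}{1+a\sigma(\omega)},\qquad\sigma(\omega)=|1-e^{-\jmath\omega}|.$$

For $\theta\in[0,\pi/2)$, define $Z=\cos\theta\,\partial+\sin\theta\,\Lambda$.

**Lemma 4.** Let Assumptions 1–3 hold with $\delta\le\chi(\kappa)\sin\theta$. Suppose that $x(k)\in X$ and $w(k)\in\gamma\mathcal A(x(k))$ for all $k\in\mathbb Z$, and that $x-\bar x$ and $w$ are absolutely summable. Then

$$\langle w,Zx\rangle\ge-\gamma(a+1)L\|\partial x\|^2.$$

*Proof:* The Fourier series of $2|\sin(\omega/2)|$ gives $\sigma=\frac4\pi(1-\phi)$, where

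$$\phi(\omega)=\sum_{l\ge1}\frac{2\cos l\omega}{4l^2-1},\qquad\phi(0)=1.$$

Expand $1/(1+a\sigma)$ as a geometric series in $\phi$. This shows that its Fourier coefficients $P_l$ form a symmetric probability distribution. Since $\lambda=(1-1/(1+a\sigma))/a$,

$$[\alpha,\alpha']:=\langle\alpha,\Lambda\alpha'\rangle=\frac1{2a}\sum_{k,l}P_l\big\langle\alpha(k)-\alpha(k-l),\,\alpha'(k)-\alpha'(k-l)\big\rangle.\tag{5}$$

This holds for sequences that are a constant plus an absolutely summable sequence. All sequences below have this form, and their constant parts do not affect the pairings.

Put $y=h(x)$, $e=Cx-y$, and $\psi=\nabla g(y)$. Then $w/\gamma=\nu+C^T\psi$ with $\nu(k)\in\nabla f(x(k))+N_X(x(k))$, and

$$\gamma^{-1}\langle w,Zx\rangle=\langle\nu,Zx\rangle+\langle\psi,Zy\rangle+\langle\psi,Ze\rangle.$$

Convexity gives $\langle\nu,\partial x\rangle\ge\sum_k[f(x(k))-f(x(k-1))]=0$. Monotonicity and (5) give $[\nu,x]\ge0$. Hence $\langle\nu,Zx\rangle\ge0$.

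Likewise, $\langle\psi,\partial y\rangle\ge0$. Applying the first inequality of (1) inside (5) gives

$$\langle\psi,Zy\rangle\ge\sin\theta\,\frac{p_yL_y[y,y]+[\psi,\psi]}{p_y+L_y}\ge\chi(\kappa)\sin\theta\,[\psi,\psi]^{1/2}[y,y]^{1/2}.$$

The frequency response $z$ of $Z$ satisfies

$$|z|^2=\sigma^2\cos^2\theta+\lambda^2\sin^2\theta+\lambda\sigma^2\sin\theta\cos\theta\le(\sigma+\sigma^2)^2.$$

Since $\sigma-\lambda\le a\sigma^2$, we obtain $|z|\le\lambda+(a+1)\sigma^2$. Parseval's identity and the Cauchy–Schwarz inequality give

$$|\langle\psi,Ze\rangle|\le[\psi,\psi]^{1/2}[e,e]^{1/2}+(a+1)\|\partial\psi\|\|\partial e\|.$$

Assumption 3 and (5) give $[e,e]\le\delta^2[y,y]$. Also, $\|\partial\psi\|\|\partial e\|\le L_yL_h^2\|\partial x\|^2$. Adding the three estimates proves the lemma. $\blacksquare$

### B. Proof of Theorem 1

Take $\theta,\zeta,d,w,\zeta_n$, and $V$ from Lemma 3 and its proof. Define

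$$m_n=-\frac{\epsilon+\jmath n}{\zeta_n}=|m_n|e^{\jmath\theta_n}\qquad(1\le n\le n_0).$$

Since $-\jmath n/\zeta=n\sqrt B\,e^{-\jmath\theta}$, we have $\theta_n\to-\theta$ uniformly in $n$ as $\epsilon\to0$. Fix $\epsilon$ so small that $|\theta_n|<\pi/2$ and $\chi(\kappa)|\sin\theta_n|\le\delta$ for all $n$.

By the operator on $V$ with *symbol* $m_n$, we mean the real operator that multiplies the $n$th Fourier coefficient by $m_n$ for $n\ge1$. Call it $M_V$.

*A growing wave.* Let $\Sigma(t)$ be the compression to $V$ of multiplication by $d(\cdot+t)$. Set $z(t)=e^{\epsilon t}(M_V^{-1}w)(\cdot+t)$. By (4), both $\dot z$ and $-\Sigma(t)M_Vz$ have $n$th coefficient $-\zeta_n\hat w_ne^{(\epsilon+\jmath n)t}$. Thus

$$\dot z=-\Sigma(t)M_Vz,\qquad z(2\pi)=e^{2\pi\epsilon}z(0)\ne0.\tag{6}$$

*Finitely many agents.* For $N>2n_0$, define the isometry $U:V\to\mathbb R^N$ by $(Uz)_i=N^{-1/2}z(2\pi i/N)$. Let

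$$D(t)=\operatorname{diag}\big(d(2\pi i/N+t)\big)_{i\in[N]},\qquad M_0=UM_VU^T.$$

The entries of $U^TD(t)U$ are Riemann sums of functions whose variation is bounded uniformly in $t$. Hence $U^TD(t)U\to\Sigma(t)$ uniformly as $N\to\infty$.

If $\dot x=-D(t)M_0x$, then $z=U^Tx$ satisfies $\dot z=-U^TD(t)UM_Vz$. By (6) and continuity, the transition matrix of this quotient system over $[0,2\pi]$ has spectral radius greater than $1$ for large $N$. The same is therefore true of the system for $x$.

*The plant and its model.* Define the unit vectors

$$v=\frac{(\sqrt\kappa,1)}{\sqrt{1+\kappa}},\qquad v'=\frac{(1,\sqrt\kappa)}{\sqrt{1+\kappa}}.$$

They satisfy $\langle v,v'\rangle=\chi(\kappa)$ and $\operatorname{diag}(1,\kappa)v=\sqrt\kappa\,v'$. Let $S$ and $E$ be the operators on $V$ with symbols

$$S_n=\Big(\frac{|m_n|}{\sqrt\kappa\,\chi(\kappa)\cos\theta_n}\Big)^{1/2},\qquad E_n=\chi(\kappa)\big(e^{-\jmath\theta_n}\cos\theta_n-1\big).$$

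On the output space $V\otimes\mathbb R^2$, let $g(y)=\frac12\langle y,(I\otimes\operatorname{diag}(1,\kappa))y\rangle$, and set

$$h(x)=(SU^Tx)\otimes v,\qquad Cx=h(x)+(ESU^Tx)\otimes v'.$$

Then $\|Cx-h(x)\|\le\|E\|\|h(x)\|$. The constant $\|E\|=\chi(\kappa)\max_n|\sin\theta_n|$ is at most $\delta$ and is less than $\chi(\kappa)$. Moreover,

$$C^T\nabla g(h(x))=\sqrt\kappa\,US\big(\chi(\kappa)I+E^T\big)SU^Tx=M_0x.$$

Lemma 2 with $f_0=0$ completes the proof. $\blacksquare$

### C. Proof of Theorem 2

We apply Lemma 4 with $\sin\theta=(1-\varepsilon)\chi(R)$ and $a=4B/\varepsilon$. Put $\eta=\gamma LB\sqrt N\le\varepsilon^2/32$, and note that $\gamma p\le\eta<1$. Define

$$s(k)=x(k+1)-x(k),\qquad\beta(k)=\sum_{\tau=k-2B}^{k-1}\|s(\tau)\|^2.$$

*Step 1: Rewriting the iteration.* For $k\ge2B$, let $k_i<k\le k_i^+$ be consecutive elements of $\mathcal K^i$. Define

$$u_i(k)=-s_i(k_i),\qquad v_i(k)=\frac{u_i(k)}{k_i^+-k_i},\qquad q_i(k)=\frac{k_i^+-k}{k_i^+-k_i}\,s_i(k_i),$$

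and let $r_i(k)=\gamma(\Phi_i(x(k))-G_i(k_i))$.

The projection in (2) gives $u_i(k)-\gamma G_i(k_i)\in N_{X_i}(x_i(k))$. Also, $x_i-q_i$ is the linear interpolant of $x_i$ through the times in $\mathcal K^i$. Therefore

$$w:=u+r\in\gamma\mathcal A(x),\qquad\partial x=-v+\partial q.\tag{7}$$

The data in $G_i(k_i)$ date from times in $[k-2B,k]$. Thus $x(k)-x^i(k_i)$ is a sum of coordinate projections of the increments $s(\tau)$ in that window. The same holds for the outputs, whose increments have norm at most $L_h\|s(\tau)\|$. Hence $\|r_i(k)\|\le\gamma L\sqrt{2B\beta(k)}$, and

$$\|r(k)\|^2\le\frac{2\eta^2}{B}\beta(k),\qquad\|q(k)\|^2\le\|u(k)\|^2\le\beta(k),\qquad\|w(k)\|^2\le4\beta(k).\tag{8}$$

*Step 2: Extending a finite segment.* Fix $2B\le k'<k''$, and let

$$I=\{k'+1,\dots,k''\},\qquad E=\sum_{k\in I}\|\partial x(k)\|^2,\qquad F=\frac{\beta(k')+\beta(k'')}{\gamma p}.$$

We replace the sequences outside $[k',k'']$ by artificial tails. For $j\ge1$, set

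$$w(k'-j)=(1-\gamma p)^jw(k'),\qquad w(k''+j)=(1-\gamma p)^jw(k'').$$

On these tails, set $x=\mathcal A^{-1}(w/\gamma)$ and $q=0$. For all $k\notin I$, set $u=w$, $r=0$, and $v=\partial q-\partial x$. Then (7) holds on $\mathbb Z$, and Lemma 4 applies.

By Lemma 1, the successive increments of $x$ along the two tails have norms at most $(1-\gamma p)^j\|w(k')\|$ and $(1-\gamma p)^j\|w(k'')\|$, for $j\ge0$. Outside $I$, $\partial q$ can be nonzero only at $k'$ and $k''+1$. Using (8), we find

$$\sum_{k\notin I}\|\partial x\|^2\le4F,\quad\sum_{k\notin I}\|u\|^2\le4F,\quad\sum_{k\notin I}\|\partial q\|^2\le F,\quad\sum_{k\notin I}\|v\|^2\le9F.\tag{9}$$

Inside $I$, the definitions give $\sum_{k\in I}\langle u,\partial x\rangle=-E$. A computation at time $\tau$, followed by the next at $\tau^+$, contributes $\|s_i(\tau)\|^2$ to $\sum_{k\in I}\langle u,v\rangle$, weighted by the fraction of $(\tau,\tau^+]$ lying in $I$. This weight is $1$ for $k'\le\tau\le k''-B$, and it vanishes unless $k'-B<\tau<k''$. Hence

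$$E-F\le\sum_{k\in I}\langle u,v\rangle\le E+F.\tag{10}$$

Let $W=E+5F$. On $I$ we have $\|u(k)\|^2\le B\langle u(k),v(k)\rangle$, and also $\sum_{k\in I}\beta(k)\le2B(E+F)$. Together with (7)–(10), these facts give the following bounds over all of $\mathbb Z$:

$$\|\partial x\|^2\le W,\qquad\|u\|^2,\|q\|^2\le BW,\qquad\|r\|^2\le4\eta^2W,\qquad\langle u,\partial q\rangle\le3F.\tag{11}$$

*Step 3: Applying the multiplier.* Write $\Lambda=H\partial$, where $H$ has frequency response $\lambda/(1-e^{-\jmath\omega})$. This response has modulus at most $1$ and real part $\lambda/2\ge0$. By (7),

$$\langle w,Zx\rangle=S+\cos\theta\,\langle u,\partial q\rangle+\sin\theta\,\langle u,\Lambda q\rangle+\langle r,Zx\rangle,$$

where $S=-\cos\theta\,\langle u,v\rangle-\sin\theta\,\langle u,Hv\rangle$.

We have $\|\Lambda\|\le1/a$ and $\|Zx\|\le\sqrt2\|\partial x\|$. By (11), the last three terms sum to at most $3F+\varepsilon W/4+3\eta W$. Lemma 4 gives $\langle w,Zx\rangle\ge-5\eta W/\varepsilon$. Since $8\eta/\varepsilon\le\varepsilon/4$,

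$$0\le S+3F+\varepsilon W/2.\tag{12}$$

*Step 4: Using the pace ratio.* Let $m_i=1/(\ell_i\sqrt R)$. The two properties of $H$ give

$$-\langle u_i,Hv_i\rangle\le-\langle u_i,H(v_i-m_i\sin\theta\,u_i)\rangle\le\|u_i\|\,\|v_i-m_i\sin\theta\,u_i\|.$$

By the arithmetic–geometric mean inequality,

$$\cos\theta\,\|u_i\|\,\|v_i-m_i\sin\theta\,u_i\|\le\tfrac12\big(m_i\|u_i\|^2+m_i^{-1}\|v_i\|^2\big)-\sin\theta\,\langle u_i,v_i\rangle.$$

Combining these bounds yields

$$S\cos\theta\le\sum_{i,k}\Big[-\langle u_i(k),v_i(k)\rangle+\frac{\sin\theta}2\big(m_i\|u_i(k)\|^2+m_i^{-1}\|v_i(k)\|^2\big)\Big].$$

For $k\in I$, we have $v_i(k)=t\,m_iu_i(k)$ for some $t\in[R^{-1/2},R^{1/2}]$. Since $(t+1/t)/2\le1/\chi(R)$, the summand is at most $-\varepsilon\langle u_i(k),v_i(k)\rangle$.

For $k\notin I$, we use $m_i\le1$ and $\sin\theta/(2m_i)\le\ell$. The summand is then at most $\|u_i(k)\|^2+\frac32\ell\|v_i(k)\|^2$. By (9) and (10),

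$$S\cos\theta\le-\varepsilon(E-F)+18\ell F\le-\varepsilon E+19\ell F.$$

Multiplying (12) by $\cos\theta\in(0,1]$ now gives $0\le-\varepsilon E/2+\frac{49}2\ell F$. Equivalently,

$$E\le A\big(\beta(k')+\beta(k'')\big),\qquad A=\frac{49\ell}{\varepsilon\gamma p}.\tag{13}$$

*Step 5: Linear convergence.* We return to the actual iterates. Since $\beta(k)\le2B\operatorname{diam}(X)^2$, (13) shows that $V(k)=\sum_{\tau\ge k}\|s(\tau)\|^2$ is finite. Hence $\beta(k'')\to0$ as $k''\to\infty$, and

$$V(k)\le A\beta(k)=A\big(V(k-2B)-V(k)\big)\qquad(k\ge2B).$$

Using $1+A\le50\ell/(\varepsilon\gamma p)$, we obtain

$$V(k)\le\Big(1-\frac{\varepsilon\gamma p}{50\ell}\Big)V(k-2B),\qquad V(0)\le(1+A)\beta(2B)\le\frac{100B\ell\operatorname{diam}(X)^2}{\varepsilon\gamma p}.$$

Finally, Lemma 1, (7), and (8) give $\|x(k)-\bar x\|^2\le4V(k-2B)/(\gamma p)^2$. This proves (3). $\blacksquare$

### D. Proof of Theorem 3

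Let $b=1/B$, $d_\pm=(1\pm b)/2$, and $\vartheta=\arcsin\delta$. Let $O(t)$ denote rotation of the plane by $t$. Put $\Omega=\cos\vartheta\,O(-\vartheta)$ and $\omega=\sqrt b\cos\vartheta$.

*The problem.* Let $J$ be a power of two, and identify $\{0,\dots,J-1\}$ with binary vectors under addition $\oplus$. Take $J$ pairs of scalar agents, with states $x_i\in\mathbb R^2$. We use the orthonormal Walsh coordinates

$$z_l=J^{-1/2}\sum_i(-1)^{i\cdot l}x_i.$$

The plant is $y=C_0x=z_0$, so $C_0C_0^T=I_2$. The model is $C=\Omega^TC_0$, with mismatch $\|\Omega^T-I\|=\delta$.

For $l\ne0$, let $e_l$ be the unit vector at angle $\pi l/(J-1)$, and put $\xi_l=\langle e_l,z_l\rangle$. Take $f_0=\frac\Gamma2\sum_{l\ne0}\xi_l^2$ with $\Gamma>0$.

*The paces.* We use phases $j=1,\dots,J-1$, each of length $\tau=\pi/((J-1)\omega)$. During phase $j$, both agents of pair $i$ have pace $d_++d_-(-1)^{i\cdot j}\in\{b,1\}$. In Walsh coordinates, $D$ replaces $z_l$ by $d_+z_l+d_-z_{l\oplus j}$. The system $\dot x=-DM_0x$ therefore has the quotient

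$$\begin{aligned}\dot y&=-d_+\Omega y-d_-\Gamma\xi_je_j,\\ \dot\xi_j&=-d_+\Gamma\xi_j-d_-\langle e_j,\Omega y\rangle,\\ \dot\xi_l&=-\Gamma\big(d_+\xi_l+d_-\langle e_l,e_{l\oplus j}\rangle\xi_{l\oplus j}\big)\qquad(l\ne0,j).\end{aligned}$$

The variables in the last line decay at rate at least $b\Gamma$. For the others, set $\tilde y=y-(d_-/d_+)\xi_je_j$. Then

$$\dot{\tilde y}=-\Sigma_j\Omega y,\qquad\Sigma_j=d_+I-\frac{d_-^2}{d_+}e_je_j^T.$$

In the variables $(\tilde y,\xi_j)$, the parameter $\Gamma$ appears only in the damping term $-d_+\Gamma\xi_j$. Solutions are thus bounded on $[0,\tau]$ uniformly in $\Gamma$. Variation of constants gives $|\xi_j(t)|\le e^{-d_+\Gamma t}|\xi_j(0)|+O(1/\Gamma)$. As $\Gamma\to\infty$, the transition map of phase $j$ therefore converges to

$$(y,\xi)\mapsto\Big(e^{-\tau\Sigma_j\Omega}\big(y-(d_-/d_+)\xi_je_j\big),\ 0\Big).$$

The product of these limits preserves $\{\xi=0\}$ and acts there as the ordered product of the matrices $e^{-\tau\Sigma_j\Omega}$.

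*Instability.* Let $\Sigma=\operatorname{diag}(b/d_+,d_+)$. As $J\to\infty$, that ordered product converges to the transition matrix over $[0,\pi/\omega]$ of

$$\dot y=-O(\omega t)\Sigma O(-\omega t)\Omega y.$$

In the rotating coordinates $O(-\omega t)y$, this system has constant coefficients. Its transition matrix is thus $-e^{-\pi Q/\omega}$, where $Q=\Sigma\Omega+\omega O(\pi/2)$. Direct calculation gives

$$\det Q=\sqrt b\cos^2\vartheta\,\Big(2\sqrt b-\big(d_++b/d_+\big)\sin\vartheta\Big).$$

Since $\sqrt b/d_+=\chi(B)$, this is negative exactly when $\delta>2\chi(B)/(1+\chi(B)^2)$. Then $Q$ has a negative eigenvalue, and the transition matrix has spectral radius greater than $1$.

Choose $J$ large and then $\Gamma$ large. By continuity, the transition matrix of $\dot x=-D(t)M_0x$ also has spectral radius greater than $1$. Lemma 2 completes the proof. $\blacksquare$
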